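\documentclass[10pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Yd}{\breve{Y}}

\begin{document}

\title{Exact Fitting of Dithered One-Bit Data Can Be Harmless: Hankel Matrix Completion on Fixed Sparse Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eamaz et al.\ complete the Hankel matrix of a sparse radar array by applying singular value thresholding (SVT) to dithered signs. At convergence, their iteration reproduces every observed sign, and hence all of the quantization noise. We prove that this limit can still be a consistent estimate on a fixed array, provided that the Hankel entries have independent dithers that dominate the signal. First, suppose that the number of targets is bounded and that the $m$ elements have sidelobes within a polylogarithmic factor of $m^{-1/2}$, where $m$ lies between $\operatorname{polylog}N$ and $N/\operatorname{polylog}N$ for aperture $N$. Then the mean squared error of the completed matrix vanishes over an explicit range of SVT thresholds. The angle spectrum also converges uniformly at all larger thresholds, including pure nuclear norm minimization. This covers explicit MIMO arrays, and the underlying theorem applies to any sufficiently sparse, nearly Ramanujan sampling pattern of large degree. Second, for arrays with $m\lesssim N^{1/3}$ and a restricted isometry property of nearly linear order, pure nuclear norm minimization followed by anti-diagonal averaging recovers the windowed array response in mean square. The rates are not claimed to be sharp.
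\end{abstract}

\section{Introduction}

An automotive radar needs a wide aperture to resolve azimuth, but it can afford few antennas and often has only one snapshot. Multiple-input multiple-output (MIMO) processing provides a wide virtual array with many holes. Since the response of a uniform array to a few targets forms a low-rank Hankel matrix, these holes can be filled by matrix completion \cite{sun,chenchi}.

Eamaz, Yeganegi, Hu, Sun and Soltanalian \cite{eamaz} combined this approach with dithered one-bit quantization. They pass the scaled signs directly to the singular value thresholding (SVT) algorithm \cite{svt}, and their experiment shows clean peaks at the target angles. Their recovery theorem, however, concerns a rank-constrained estimate from uniformly sampled entries. The SVT limit has no rank constraint, and an array samples a fixed union of anti-diagonals. Moreover, this limit equals the signs on the observed entries, so it interpolates noise that is larger than the signal. The authors of SVT advise stopping early on noisy data, because the limit is generally not of low rank \cite{svt}. It is therefore unclear why the method should work.

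Standard guarantees for noisy or one-bit completion use a residual tolerance, a penalty, or a likelihood \cite{candesplan,klt,davenport}. Guarantees for fixed patterns with a spectral gap \cite{hss,bj} do not address the consistency of exact fits to noise. That phenomenon is known as \emph{benign overfitting}, and it has been studied for random measurement vectors \cite{bartlett,koehler,wang,barzilai}. The closest result is due to Zhou, Dai, Koehler and Srebro \cite{zhou}. They prove consistency of nuclear norm interpolation for Gaussian sensing matrices whose aspect ratio tends to zero or infinity. In the radar problem the matrix is square, the measurements are fixed entries, and the noise is skewed, with a variance that depends on the signal.

This paper proves benign overfitting in that setting. The only randomness is in the dithers. Theorem~\ref{thm1} treats general deterministic sampling patterns and applies to explicit MIMO arrays. Theorem~\ref{thm2} treats the whole procedure of \cite{eamaz}, including anti-diagonal averaging, on very sparse arrays with a restricted isometry property. It places no upper limit on the SVT threshold. We know of no earlier consistency result for nuclear norm interpolation of nonvanishing noise on a fixed sampling pattern.

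\underline{\emph{Notation}}: The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_\F$ and $\|\cdot\|_\star$. We write $A^*$ for the conjugate transpose, $\langle A,B\rangle=\tr(A^*B)$, $\odot$ for the entrywise product, and $J$ for the all-ones matrix. The map $\PO$ sets the entries outside $\Omega$ to zero. Throughout, $n\ge3$ and $L=\log n$. A number $C_0\ge4$ is fixed. Positive constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $C_0$.

\section{Fixed Sparse Arrays With Exactly Fitted One-Bit Measurements}

We describe the array and the estimator, and then state the guarantees.

\subsection{Sparse Array Model}

Let $N=2n-1$. The response of an $N$-element half-wavelength array to $r$ far-field targets has the form
\[
x_t=\sum_{p=1}^r b_p e^{\jj\omega_pt},\qquad 0\le t<N,
\]
where $\omega_p/\pi$ is the sine of the $p$th azimuth. The matrix $X=[x_{i+j}]_{0\le i,j<n}$ has rank at most $r$. A sparse array $S\subset\{0,\dots,N-1\}$ with $m$ elements reveals the entries in
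\[
\Omega=\{(i,j):i+j\in S\}.
\]
We call $S$ \emph{balanced} if any $n$ consecutive positions contain at least $m/C_0$ of its elements. No separation of the targets is assumed.

\subsection{The Limit of One-Bit SVT}

Scale the dither width to one, and assume $|\re X_{ij}|,|\im X_{ij}|\le1/4$. For $(i,j)\in\Omega$ we observe
\[
B_{ij}=\tfrac12\operatorname{sgn}(\re X_{ij}-T_{ij})+\tfrac{\jj}{2}\operatorname{sgn}(\im X_{ij}-T'_{ij}).
\]
As in the analysis of \cite{eamaz}, all dithers $T_{ij},T'_{ij}$ are independent and uniform on $[-\frac12,\frac12]$. Put $E=\PO(B-X)$. On $\Omega$, its entries have mean zero and variance $\frac12-|X_{ij}|^2$. We use only the following properties, so the results also cover other bounded noise:
\begin{equation}\label{noise}
\begin{gathered}
\operatorname{rank}X\le r,\qquad \max_{i,j}|X_{ij}|\le1,\\
(E_{ij})_{(i,j)\in\Omega}\text{ independent},\quad \E E_{ij}=0,\quad |E_{ij}|\le C_0,\quad \E|E_{ij}|^2\ge1/C_0.
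\end{gathered}
\end{equation}

Let $\mathcal D_\tau$ denote soft thresholding of the singular values. Starting from $U^{(0)}=0$, the algorithm of \cite{eamaz} iterates
\[
X^{(k)}=\mathcal D_\tau(U^{(k-1)}),\qquad U^{(k)}=U^{(k-1)}+\delta\,\PO(B-X^{(k)}).
\]
For $0<\delta<2$ it converges to the solution $\widehat X$ of the following program \cite{svt}:
\begin{equation}\label{prog}
\underset{A}{\text{minimize}}\quad\|A\|_\star+\frac{\|A\|_\F^2}{2\tau}\qquad\text{subject to}\quad\PO(A)=\PO(B).
\end{equation}
We also allow $\tau=\infty$, which is pure nuclear norm minimization. In that case our statements hold for all minimizers simultaneously.

The completed response $\widehat x_t$ is the average of $\widehat X$ over the $t$th anti-diagonal, whose length we denote by $\ell_t$.

\subsection{Recovery Guarantees}

\begin{definition}
A set $\Omega$ of entries of an $n\times n$ matrix is a \emph{$(d,\lambda)$-pattern} if two conditions hold. Every row and column contains between $d/C_0$ and $d$ of its entries. In addition, some matrix $\Theta$ supported on $\Omega$, with values in $[n/(C_0d),C_0n/d]$ there, satisfies $\|\Theta-J\|\le\lambda n$. We put $\Lambda=\max\{1,\lambda\sqrt d\}$.
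\end{definition}

For example, every $d$-regular bipartite Ramanujan graph has $\Lambda\le2$. In the next theorem, $X$ need not be Hankel.

\begin{theorem}\label{thm1}
There are constants $c_*,c,C>0$ with the following property. Let $\Omega$ be a fixed $(d,\lambda)$-pattern, assume \eqref{noise}, and suppose that
\[
\varepsilon:=\Big(\frac dn+\lambda\Big)^{1/5}+\frac{\log n}{d^{c_*}}+\sqrt{\frac rd}\le c.
\]
Write $\tau=Kn/\sqrt d$. Each statement below holds with probability at least $1-n^{-8}$.

(a) If $C\Lambda\sqrt r\le K<\infty$, then
\[
\frac{\|\widehat X-X\|_\F^2}{n^2}\le C\Big(K\varepsilon+\frac1K\Big).
\]

(b) If $1\le K\le\infty$, and $a,b$ are fixed vectors whose entries have modulus one, then
\[
\frac{|a^*(\widehat X-X)b|}{n^2}\le C\big(\sqrt{\varepsilon_K}+\Lambda\varepsilon_K\big),\qquad\varepsilon_K=\varepsilon+1/K.
\]
\end{theorem}

Thus the exact fit is consistent whenever $K\ge C\Lambda\sqrt r$, $K\to\infty$ and $K\varepsilon\to0$. Such thresholds exist if $\Lambda\sqrt r\,\varepsilon\to0$.

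Two restrictions of this kind are unavoidable. The observed entries retain their noise, so a vanishing Frobenius error requires $d/n\to0$. Also, comparison with the feasible matrix $\PO(B)$ gives $\|\widehat X\|_\F^2\lesssim n^2(K+d/n)$. Hence the estimate collapses to zero when $K$ and $d/n$ both tend to zero.

For an array, choose taper weights $\gamma_t\in[1/(C_0m),C_0/(2m)]$ for $t\in S$, for instance $\gamma_t=1/m$. Define the \emph{excess sidelobe level}
\[
\lambda_S=\sup_\omega\Big|\sum_{t\in S}\gamma_te^{\jj\omega t}-\frac1N\sum_{t=0}^{N-1}e^{\jj\omega t}\Big|.
\]

\begin{corollary}\label{cor}
A balanced array gives an $(m,2\lambda_S)$-pattern. Under the hypotheses of Theorem~\ref{thm1}(b), with probability at least $1-n^{-6}$, its angle spectrum satisfies
\[
\sup_\omega\Big|\frac1{n^2}\sum_t\ell_t(\widehat x_t-x_t)e^{-\jj\omega t}\Big|\lesssim\sqrt{\varepsilon_K}+\Lambda\varepsilon_K.
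\]
\end{corollary}

A uniformly small error in the spectrum can still have large total energy. The next result controls that energy at all large thresholds.

\begin{definition}
Let $\Phi=m^{-1/2}[e^{2\pi\jj tk/N}]_{t\in S,\,0\le k<N}$. The array has the \emph{restricted isometry property (RIP) of order $s$} if $\frac12\|u\|_2^2\le\|\Phi u\|_2^2\le\frac32\|u\|_2^2$ for all $s$-sparse $u$.
\end{definition}

\begin{theorem}\label{thm2}
There are constants $c_*,c,C>0$ with the following property. Let $S$ be a fixed balanced array with $m\le n^{1/3}$, and let $X=[x_{i+j}]$ and $E$ satisfy \eqref{noise}. Let $\tau=Kn/\sqrt m$ with $1\le K\le\infty$, and put
\[
\varepsilon_K=\frac{\log n}{m^{c_*}}+\sqrt{\frac rm}+\frac1K,\qquad\theta=(\varepsilon_K^2\log n)^{1/6}.
\]
If $\theta\le c$ and $S$ has the RIP of order $\lceil\theta^2m\rceil$, then with probability at least $1-n^{-8}$,
\[
\frac1N\sum_{t=0}^{N-1}\Big(\frac{\ell_t}{n}\Big)^2|\widehat x_t-x_t|^2\le C\theta^2.
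\]
\end{theorem}

The RIP is a condition on the array alone. The targets need not lie on a grid.

The proofs rest on a nearly matching pair of certificates for the cost of interpolating $E$, constructed in Appendix~\ref{appA}. The dual certificate is a reweighted copy of $E$. The primal certificate is obtained from the squared resolvent of that same matrix. A convex program selects the weights, and its optimality conditions are exactly what makes this squared resolvent reproduce $E$ on $\Omega$, up to a small error. Deterministic perturbations raise the norm of the dual certificate only to second order. This fact takes the place of random sampling in Appendices~\ref{appB} and~\ref{appC}.

\section{Investigation of Specific Arrays}

\emph{Explicit MIMO arrays.} We use sets of Bose--Chowla type, which have also been used to construct sensing matrices \cite{xuxu}. Fix $h\ge3$, let $q$ be a power of two, and put $N=q^h-1$. Let $\alpha$ be a primitive element of $\mathbb F_{q^h}$. With discrete logarithms in $\{0,\dots,N-1\}$, define
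\[
A_1=\{\log_\alpha(\alpha+a):a\in\mathbb F_q\},\qquad A_2=\{\log_\alpha(\alpha^2+b):b\in\mathbb F_q\}.
\]
Place $2q$ transmitters at $A_1\cup(A_1+N)$ and $q$ receivers at $A_2$. Keep the virtual elements in $[N,2N-1]$. After a shift, they form $S=(A_1+A_2)\bmod N$. The products
\[
(\alpha+a)(\alpha^2+b)=\alpha^3+a\alpha^2+b\alpha+ab
\]
are distinct, so $m=q^2$.

Katz's estimate \cite{katz} states that $|\sum_{a\in\mathbb F_q}\chi(\xi+a)|\le(h-1)\sqrt q$ whenever $\chi$ is a nontrivial multiplicative character and $\mathbb F_q(\xi)=\mathbb F_{q^h}$. Both $\alpha$ and $\alpha^2$ qualify, since $N$ is odd. With $\gamma_t=1/m$, the polynomial defining $\lambda_S$ is therefore at most $h^2/q$ in modulus at all $N$ Fourier frequencies. Trigonometric interpolation gives $\lambda_S\lesssim h^2L/q$. Expanding the indicator of an interval in its Fourier series shows that $S$ is balanced for large $q$.

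Consequently $\Lambda\lesssim h^2L$. For some $c'>0$, all $r\le q^{c'}$ and all large $q$, the choice $K=\varepsilon^{-1/2}$ is admissible in Theorem~\ref{thm1}(a). It gives a mean squared error of at most $q^{-c'}$ with $3q$ physical antennas. By Corollary~\ref{cor}, the angle spectrum also converges uniformly for $\tau=\infty$.

\emph{Typical sparse arrays.} A uniformly random array with $L^C\le m\le n^{1/3}$ is balanced and has the RIP of order $\lfloor cm/L^4\rfloor$, with probability tending to one \cite{rv,fr}. Fix any array with these two properties. For $C$ large, Theorem~\ref{thm2} gives consistency for every scene with $r\le m/L^C$ targets and every $K\ge L^C$. This includes $\tau=\infty$ and the choice $\tau=5n$ used in \cite{svt}.

\section{Discussion}

On the arrays considered here, one-bit SVT does not need early stopping to be consistent. Receiver noise can also be included. Suppose it is independent of the dithers, has modulus at most $\sigma$, and keeps the samples within the assumed range. It changes $X$ by a matrix supported on $\Omega$ whose nuclear norm is at most $\sigma n\sqrt d$. The proofs apply to the perturbed matrix, with the same $Z$ in Appendix~\ref{appB}, and add $\sigma$ to $\varepsilon$ and $\varepsilon_K$.

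The results have several limits. The exponents are small, so the bounds are not numerically useful at the array size simulated in \cite{eamaz}. Independent dithers require several comparisons per antenna, and one comparison per antenna is not covered. We do not claim that exact fitting is the most accurate use of these bits. Finally, we have not proved Frobenius consistency of the whole matrix at $\tau=\infty$, or the RIP for the explicit MIMO arrays.

\appendices

\section{Matching Certificates for the Noise}\label{appA}

View $\Omega$ as a bipartite graph on $2n$ vertices with degrees in $[d/C_0,d]$, and put $V=n\sqrt d$. In this appendix we assume that any two vertices are joined by at most $\beta d^2$ walks of length three, and that $\nu$ satisfies
\begin{equation}\label{standing}
\nu\le c,\qquad\beta\lesssim\nu^5,\qquad d\ge(L/\nu)^{1/c_*}.
\end{equation}
Here $c$ and $c_*$ are sufficiently small. Counting the walks from one vertex gives $d/n\lesssim\beta$. ``With high probability'' means with probability $1-O(n^{-10})$.

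We use two known results.

\emph{Convex concentration} \cite{talagrand}. A convex, $\ell$-Lipschitz function of $E$ differs from its median, or from its mean, by more than $t$ with probability at most $Ce^{-ct^2/\ell^2}$.

\emph{A sharp norm bound.} Let $W$ be a Hermitian matrix of order $2n$ with zero diagonal. Suppose that its entries above the diagonal are independent, centered and $O(d^{-1/2})$, and that its row variances sum to $O(1)$. For deterministic Hermitian $Z$ and $Q\succ0$,
\begin{equation}\label{lehner}
\E\lambda_{\max}(W+Z)\le\lambda_{\max}\big(Q^{-1}+Z+\E[WQW]\big)+CLd^{-1/6}.
\end{equation}
This is the sharp matrix concentration theorem of \cite[Sec.~2.3.2]{bvh}, with parameters $\sigma\lesssim1$ and $v,R\lesssim d^{-1/2}$, combined with Lehner's formula \cite{lehner,bbvh}.

\subsection{Choice of Weights}

Let $v_{ij}=v_{ji}=\E|E_{ij}|^2/d$ on edges, and $v_{ij}=0$ elsewhere. Then $\sum_jv_{ij}\asymp1$.

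\begin{lemma}\label{weights}
There are deterministic vertex weights $g_i,w_i\asymp1$ and edge weights $\kappa_{ij}\asymp1$ such that, with $\Sigma_{ij}=v_{ij}\kappa_{ij}^2$,
\begin{equation}\label{kkt}
\frac1{g_i}+(\Sigma g)_i=1,\qquad w_i=g_i^2\big(\nu+(\Sigma w)_i\big),\qquad\kappa_{ij}=\frac1{w_ig_j+w_jg_i}.
\end{equation}
Moreover,
\begin{equation}\label{wsum}
w_i=\nu g_i+\sum_jv_{ij}\kappa_{ij}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Over symmetric real edge weights $\kappa$ and positive vectors $u$, maximize
\[
\sum_{i,j}v_{ij}\kappa_{ij}-\nu\sum_i\frac1{u_i}\qquad\text{subject to}\qquad u_i+\sum_j\frac{v_{ij}\kappa_{ij}^2}{u_j}\le1\quad\text{for all }i.
\]
This is a convex program, strictly feasible at $\kappa=0$, $u_i=1/2$. Its feasible set is bounded, and the objective tends to $-\infty$ as any $u_i\to0$. Hence a maximizer exists.

Put $g_i=1/u_i\ge1$, and let $w_i\ge0$ be the Lagrange multipliers. Stationarity in $u$ and $\kappa$ gives the second and third equations of \eqref{kkt}. The second shows that $w_i>0$, so every constraint is tight. This gives the first. Next,
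\[
w_i=\frac{w_i}{g_i}+w_i(\Sigma g)_i=\nu g_i+\sum_j\Sigma_{ij}(g_iw_j+w_ig_j),
\]
which is \eqref{wsum}.

Since $\sum_j\Sigma_{ij}\le1$, Cauchy--Schwarz gives $\sum_jv_{ij}\kappa_{ij}\lesssim1$. Also $\nu g_i\le\sqrt{\nu w_i}$. Thus \eqref{wsum} implies $w_i\lesssim1$.

Now choose $i$ to minimize $w_i/g_i$. Then
\[
g_i-1=g_i(\Sigma g)_i\le\frac{g_i^2(\Sigma w)_i}{w_i}\le1.
\]
For this $i$ we have $\kappa_{ij}\ge1/(2w_jg_i)\gtrsim1$, so $w_i\gtrsim1$ by \eqref{wsum}. Therefore $w_j/g_j\gtrsim1$ at every vertex. Together with $w_j\lesssim1\le g_j$, this gives all the stated bounds.
\end{IEEEproof}

The first equation in \eqref{kkt} is the quadratic vector equation of random matrix theory \cite{aek}. Define
\[
Y_{ij}=\frac{\kappa_{ij}E_{ij}}{\sqrt d}\ \text{ on }\Omega,\qquad\Yd=\begin{bmatrix}0&Y\\Y^*&0\end{bmatrix},\qquad V_0=\sqrt d\sum_{(i,j)\in\Omega}v_{ij}\kappa_{ij}\asymp V,
\]
with $Y=0$ outside $\Omega$. The weights are used only in the analysis. By Hoeffding's inequality, with high probability,
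\begin{equation}\label{value}
|\langle Y,E\rangle-V_0|\le C\sqrt{nL}\le\nu V.
\end{equation}

\subsection{The Dual Certificate}

\begin{lemma}\label{dual}
There are $c_1\in(0,\frac12]$ and $\eta\asymp\nu^2$ such that the following holds. Let $Z$ be deterministic and Hermitian of order $2n$, with $\|Z\|\le c_1$. Put $\zeta=\max_i(|Z_{ii}|+\sum_j|Z_{ij}|^2)$. Then, for $t\ge0$,
\[
\Pr\{\lambda_{\max}(\Yd+Z)>1-2\eta+C\zeta+t\}\le Ce^{-cdt^2}.
\]
\end{lemma}

\begin{IEEEproof}
Let $g'=g+\mu w$ with $\mu>0$. By \eqref{kkt},
\[
\frac1{g_i'}+(\Sigma g')_i\le1-\mu\Big(\frac{w_i}{g_i^2}-(\Sigma w)_i\Big)+C\mu^2=1-\mu\nu+C\mu^2.
\]
Taking $\mu$ to be a small multiple of $\nu$ makes this at most $1-3\eta$, with $\eta\asymp\nu^2$.

Put $D=\operatorname{diag}(g')$ and $Q=(D^{-1}-Z)^{-1}$. For small $c_1$ we have $0\prec Q\preceq CI$. The identity $Q=D+DZD+DZQZD$ gives $Q_{jj}\le g'_j+C\zeta$.

The diagonal entries of $\E[\Yd Q\Yd]$ are $\sum_j\Sigma_{ij}Q_{jj}$. Its other entries are $\E[\Yd_{ij}^2]Q_{ji}$, and their absolute row sums are $O(d^{-1/2})$ by Cauchy--Schwarz. Since $Q^{-1}+Z=D^{-1}$, \eqref{lehner} and \eqref{standing} yield
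\[
\E\lambda_{\max}(\Yd+Z)\le1-2\eta+C\zeta.
\]
This eigenvalue is a convex, $O(d^{-1/2})$-Lipschitz function of $E$. Convex concentration finishes the proof.
\end{IEEEproof}

In particular, let $Z$ be a deterministic $n\times n$ matrix with $\|Z\|\le c_1$, and let $\rho$ be its largest row or column Euclidean norm. Applying the lemma to its Hermitian dilation gives
\begin{equation}\label{second}
\Pr\{\|Y+Z\|>1-2\eta+C\rho^2+t\}\le Ce^{-cdt^2}.
\end{equation}
For $t=\eta$ the right side is at most $e^{-L^3}$. So the event $\mathcal G=\{\|Y\|\le1-\eta\}$ has probability at least $1-e^{-L^3}$.

On $\mathcal G$, let $G=(I-\Yd)^{-1}$. For a vertex set $\mathcal I$, let $G^{(\mathcal I)}$ be the corresponding resolvent with those vertices deleted, padded with zeros. All these matrices are positive semidefinite and have norm at most $1/\eta$. The difference $G-G^{(\mathcal I)}$ has rank at most $|\mathcal I|$.

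\subsection{The Primal Certificate}

The next construction is related to the Gaussian-wave solutions of semidefinite programs on random graphs \cite{ms}. Here the solution must also match prescribed entries.

\begin{lemma}\label{primal}
With probability at least $3/4$, there is a matrix $H_0$ such that
\[
\PO(H_0)=E,\qquad\|H_0\|_\star\le V_0+C\nu V,\qquad\|H_0\|_\F^2\lesssim\nu^2n^2.
\]
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: diagonal entries.} Put $u_i=G_{ii}$ and $z_i=(G^2)_{ii}$, and let $y_i$ be column $i$ of $\Yd$. Let $\mathcal I$ be either $\{i\}$ or an edge containing $i$. Let $A=(G^{(\mathcal I)})^k$ with $k\in\{1,2\}$.

The coordinates of $y_i$ outside $\mathcal I$ are independent of $A$. Condition on a minor of norm at most $1-\eta$, and apply convex concentration to $\|A^{1/2}y_i\|_2$. With high probability, simultaneously for all these choices,
\[
y_i^*Ay_i=\sum_l\Sigma_{il}A_{ll}+O(\xi),\qquad\xi=\eta^{-2}\sqrt{L/d}.
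\]
The matrix $A-G^k$ has rank at most four and norm $O(\eta^{-2})$, while $\Sigma_{il}\lesssim1/d$. Hence
\begin{equation}\label{forms}
y_i^*G^{(\mathcal I)}y_i=(\Sigma u)_i+O(\xi),\qquad y_i^*(G^{(\mathcal I)})^2y_i=(\Sigma z)_i+O(\xi).
\end{equation}
Call the resulting event, intersected with $\mathcal G$, $\mathcal G'$. On it the Schur complement formula gives $u_i\ge1$ and
\begin{equation}\label{schur}
1/u_i=1-(\Sigma u)_i+O(\xi),\qquad z_i=u_i^2\big(1+(\Sigma z)_i+O(\xi)\big).
\end{equation}

Thus $u_i^2(\Sigma z)_i\le z_i$. By \eqref{kkt}, $g_i^2(\Sigma w)_i\le(1-c\nu)w_i$. For $h_i=\sqrt{z_iw_i}$, Cauchy--Schwarz now gives
\[
u_ig_i(\Sigma h)_i\le(1-c\nu/2)h_i.
\]
From \eqref{kkt} and \eqref{schur},
\[
u_i-g_i=u_ig_i\big((\Sigma(u-g))_i+O(\xi)\big).
\]
Divide by $h_i$ and take the maximum of the absolute values. Since $u_i\lesssim h_i\lesssim1/\eta$, we obtain $\|u-g\|_\infty\lesssim\xi/(\nu\eta)$.

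The second equations of \eqref{kkt} and \eqref{schur} then give
\[
\nu z_i-w_i=g_i^2(\Sigma(\nu z-w))_i+O(\nu^{-C}\xi).
\]
The same maximum argument, with $w$ in place of $h$, and \eqref{standing} show that
\begin{equation}\label{local}
G_{ii}=g_i+O(\nu^3),\qquad\nu(G^2)_{ii}=w_i+O(\nu^3).
\end{equation}
In particular,
\begin{equation}\label{traces}
\|G\|_\F^2\lesssim n/\nu,\qquad\nu^2\|G^2\|_\F^2\le\nu^2\eta^{-2}\|G\|_\F^2\lesssim n\nu^{-3}.
\end{equation}

\emph{Step 2: observed entries.} Let $H_1$ be the upper right block of the positive semidefinite matrix $\nu\sqrt d\,G^2$. By \eqref{wsum}, \eqref{local} and \eqref{traces},
\begin{equation}\label{H1}
\|H_1\|_\star\le\tfrac12\nu\sqrt d\,\tr G^2\le V_0+C\nu V,\qquad\|H_1\|_\F^2\lesssim nd\nu^{-3}\lesssim\nu^2n^2.
\end{equation}

Fix an edge $\mathcal I=\{i,j\}$. Write $G'=G^{(\mathcal I)}$, $U=[y_i,y_j]$, $a_{ij}=y_i^*G'y_j$ and $b_{ij}=y_i^*G'^2y_j$. Block inversion gives
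\[
G_{\mathcal{II}}=(I-\Yd_{\mathcal{II}}-U^*G'U)^{-1},\qquad(G^2)_{\mathcal{II}}=G_{\mathcal{II}}(I+U^*G'^2U)G_{\mathcal{II}}.
\]
By the first identity, \eqref{forms} and \eqref{local},
\[
G_{ij}=\frac{G_{ii}(Y_{ij}+a_{ij})}{1-y_j^*G'y_j}=\big(g_ig_j+O(\nu^3)\big)(Y_{ij}+a_{ij}).
\]
We also have $\nu(1+y_i^*G'^2y_i)=w_i/g_i^2+O(\nu^3)$ and $|G_{ij}|^2\le G_{ii}G_{jj}\lesssim1$. The second identity therefore gives
\[
\nu(G^2)_{ij}=\big(w_ig_j+w_jg_i+O(\nu^3)\big)(Y_{ij}+a_{ij})+O(\nu|b_{ij}|).
\]
By the last equation of \eqref{kkt},
\begin{equation}\label{resid}
|(H_1)_{ij}-E_{ij}|\lesssim\nu^3+\sqrt d\,(|a_{ij}|+\nu|b_{ij}|).
\end{equation}

\emph{Step 3: the residual.} Outside $\mathcal I$, the vectors $y_i,y_j$ are independent of each other and of $G'$. Write $l\sim i$ for adjacency. For $k=1,2$,
\[
\E\big[|y_i^*G'^ky_j|^2\mid G'\big]\lesssim d^{-2}\sum_{l\sim i,\ l'\sim j}|(G'^k)_{ll'}|^2.
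\]
We use this on the event that the minor has norm at most $1-\eta$, which contains $\mathcal G'$. The part of that event outside $\mathcal G'$ contributes $O(n^{-10}\eta^{-4})$ to the expectation of the right side. On $\mathcal G'$, replacing $G'^k$ by $G^k$ costs a factor two and an additive $O(d^{-2}\eta^{-4})$, by the rank bound.

When we sum over the edges, each pair $(l,l')$ occurs at most $\beta d^2$ times. So \eqref{traces}, \eqref{resid} and \eqref{standing} imply
\[
\E\big[\|\PO(H_1)-E\|_\F^2\mathbf1_{\mathcal G'}\big]\lesssim nd\big(\nu^6+\beta\nu^{-3}+\eta^{-4}/d\big)\lesssim nd\nu^2.
\]
By Markov's inequality, with probability at least $3/4$, $\mathcal G'$ holds and the residual has Frobenius norm $O(\nu\sqrt{nd})$. Its nuclear norm is then $O(\nu V)$. Take $H_0=H_1+E-\PO(H_1)$ and use \eqref{H1}.
\end{IEEEproof}

\subsection{The Duality Gap}

\begin{lemma}\label{gaplemma}
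Let $Z,\rho$ be as in \eqref{second}, and let $n/(2\sqrt d)\le\tau\le\infty$. Define
\[
F(H)=\|H\|_\star-\re\langle Z,H\rangle+\|H\|_\F^2/(2\tau).
\]
With high probability,
\[
\min_{\PO(H)=E}F(H)\le\langle Y,E\rangle+C(\nu+\rho^2)V.
\]
\end{lemma}

\begin{IEEEproof}
We have $-\re\langle Z,H_0\rangle\le\|Y-Z\|\|H_0\|_\star-\langle Y,E\rangle$ and $\|H_0\|_\F^2/\tau\lesssim\nu V$. By \eqref{value}, \eqref{second} and Lemma~\ref{primal}, the median of the minimum is thus at most $V_0+C(\nu+\rho^2)V$.

The minimum is convex in $E$. It is also $O(\sqrt n)$-Lipschitz. Indeed, replacing $H$ by $H+E'-E$ increases $F$ by at most $(2\sqrt n+C\sqrt{nd}/\tau)\|E'-E\|_\F$. Apply convex concentration with $t=\nu V$, and then \eqref{value}.
\end{IEEEproof}

From now on, let $H=\widehat X-X$, so that $\PO(H)=E$. Let $\tau=Kn/\sqrt d$ with $1\le K\le\infty$, assume $r\le d$, and put $\varepsilon_K=\nu+\sqrt{r/d}+1/K$. For any $H'$ with $\PO(H')=E$, optimality in \eqref{prog} gives
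\[
\|H\|_\star\le\|H'\|_\star+\|H'\|_\F^2/\tau+2\|X\|_\star+\|X\|_\F^2/\tau.
\]
Here $\|X\|_\star\le n\sqrt r$ and $\|X\|_\F^2/\tau\le V/K$. Apply Lemma~\ref{gaplemma} with $Z=0$ and threshold $\tau/2$. With high probability,
\begin{equation}\label{gap}
\|H\|_\star-\langle Y,H\rangle\lesssim\varepsilon_KV,\qquad\|H\|_\star\lesssim V.
\end{equation}
On this event, duality of the nuclear and operator norms shows that every matrix $Z$ satisfies
\begin{equation}\label{test}
\re\langle Z,H\rangle\lesssim\big(\max\{\|Y+Z\|-1,0\}+\varepsilon_K\big)V.
\end{equation}

\section{Proofs of Theorem~\ref{thm1} and Corollary~\ref{cor}}\label{appB}

Put $\Psi=(\Theta-J)/n$. Its rows and columns have $\ell_1$ norm $O(1)$ and Euclidean norm $O(d^{-1/2})$, and $\|\Psi\|\le\lambda$. So the entries of $\Psi\Psi^\top\Psi$ are $O(\lambda/d)$. Every other term in the expansion of $\Theta\Theta^\top\Theta/n^3$ contains a factor $J/n$ and has entries $O(1/n)$. Since $\Theta/n\gtrsim1/d$ on $\Omega$, we can take $\beta\lesssim d/n+\lambda$. Thus \eqref{standing} holds with
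\[
\nu=(d/n+\lambda)^{1/5}+Ld^{-c_*}.
\]

\emph{Part (a).} Let $Z=(\Theta-J)\odot X/\tau$. By John's theorem, $X_{ij}=\langle p_i,q_j\rangle$ for vectors satisfying $\|p_i\|_2\|q_j\|_2\le\sqrt r$ for all $i,j$. Hence $\|A\odot X\|\le\sqrt r\|A\|$ for every $A$. This use of the factorization norm follows \cite{hss}. We obtain
\[
\|Z\|\le\Lambda\sqrt r/K\le c_1,\qquad\rho\lesssim1/K.
\]
For any $H'$ with $\PO(H')=E$,
\[
\langle X,H'\rangle/\tau=\langle\Theta\odot X,E\rangle/\tau-\langle Z,H'\rangle.
\]
So, apart from a term independent of $H'$, the objective of \eqref{prog} at $X+H'$ differs from $F(H')$ by at most $\|X\|_\star$. Lemma~\ref{gaplemma} gives
\[
F(H)\le\langle Y,E\rangle+C(\varepsilon+K^{-2})V.
\]
On the other hand, \eqref{second} and \eqref{gap} give
\[
\|H\|_\star-\re\langle Z,H\rangle\ge\langle Y,E\rangle-CK^{-2}V.
\]
Subtracting, we find $\|H\|_\F^2\lesssim\tau V(\varepsilon+K^{-2})$. Since $\tau V=Kn^2$, part (a) follows.

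\emph{Part (b).} Let $\mu=\min\{c_1/\lambda,\sqrt{\varepsilon_Kd}\}$. For $\phi\in\{\pm1,\pm\jj\}$, take $Z=\phi\mu\,\Psi\odot(ab^*)$. Then $\|Z\|\le c_1$ and $\rho^2\lesssim\mu^2/d\le\varepsilon_K$. By \eqref{second} and \eqref{test},
\[
\big|a^*Hb-\langle\Theta\odot(ab^*),E\rangle\big|\lesssim n\varepsilon_KV/\mu\lesssim n^2\big(\sqrt{\varepsilon_K}+\Lambda\varepsilon_K\big).
\]
By Hoeffding's inequality, the inner product with $E$ is $O(n^2\sqrt{L/(nd)})$ with high probability. This is absorbed in the right side, which proves (b).

\emph{The corollary.} Take $\Theta_{ij}=N\gamma_{i+j}$ on $\Omega$. The norm of a Hankel matrix is at most the supremum of its symbol, so $\|\Theta-J\|\le N\lambda_S\le2n\lambda_S$. Balance gives the degree condition.

Apply (b) with $a=(e^{\jj\omega i})_{0\le i<n}$ and $b=\bar a$, at $8N$ equally spaced values of $\omega$. By Bernstein's inequality, the supremum of the trigonometric polynomial $a^*H\bar a$ is at most twice its maximum on this grid. A union bound completes the proof. \hfill$\blacksquare$

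\section{Proof of Theorem~\ref{thm2}}\label{appC}

Put $d=m$, $\nu=Lm^{-c_*}$ and $s=\lceil\theta^2m\rceil$. Note that $\theta^2\ge\varepsilon_K\ge\nu$. Let $P$ be the adjacency matrix of the bipartite graph divided by $m$. It is symmetric, with row sums at most one.

Let $\pi_k=m^{-1}\sum_{t\in S}e^{-2\pi\jj tk/N}$. These numbers form a column of $\Phi^*\Phi$. By the RIP, any $s$ of them have squared moduli summing to at most $3/2$. Also $|\pi_k|\le1$ and $\sum_k|\pi_k|^2=N/m$.

A walk of length $\ell$ between two given vertices is determined by $\ell$ elements of $S$ with a prescribed alternating sum. Fourier inversion modulo $N$ therefore gives, for $\ell\in\{3,6\}$,
\begin{equation}\label{walks}
\max_{i,j}(P^\ell)_{ij}\le\frac1N\sum_k|\pi_k|^\ell\lesssim\frac1N+\frac1{m\,s^{(\ell-2)/2}}.
\end{equation}
Thus $\beta\lesssim m/N+s^{-1/2}\lesssim\nu^5$, and Appendix~\ref{appA} applies.

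For $0\le k<N$, let $f_k=n^{-1/2}(e^{2\pi\jj ki/N})_{0\le i<n}$. Then $\sum_kf_kf_k^*=(N/n)I\preceq2I$. For a frequency set $A$, let $F_A$ be the matrix with $2n$ rows whose columns are $(f_k,0)$ and $(0,\bar f_k)$, for $k\in A$.

\begin{lemma}\label{iso}
With high probability, $\|F_A^*GF_A\|\lesssim1$ for all $A$ with $|A|\le m$.
\end{lemma}

\begin{IEEEproof}
Let $\widetilde G$ equal $G$ on $\mathcal G$ and zero otherwise.

\emph{The mean.} Let $a=F_Ay$ for a fixed unit vector $y$. Then $\|a\|_2^2\le2$ and $\|a\|_\infty^2\le m/n\lesssim\nu^5$. Apply Lemma~\ref{dual} with $Z=c_1aa^*/2$ and $t=\eta$. Except with probability $e^{-L^3}$, we have $I-\Yd\succ Z$, and so $a^*\widetilde Ga\le2/c_1$. Since $\|\widetilde G\|\le1/\eta$, it follows that $\|F_A^*(\E\widetilde G)F_A\|\lesssim1$.

It remains to show that, with high probability,
\begin{equation}\label{entry}
|p^*(\widetilde G-\E\widetilde G)p'|\le1/m
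\end{equation}
for all pairs $p,p'$ among the $2N$ possible columns. Below, $\Xi$ denotes a quantity bounded by a fixed power of $L/\nu$, with exponent independent of $c_*$.

\emph{Delocalization.} Put $h=Gp$, and let $|h|^2$ denote its entrywise squared modulus. Block inversion gives
\[
h_i=G_{ii}(p_i+y_i^*G^{(i)}p),\qquad(G^{(i)}p)_l=h_l-h_i(G^{(i)}y_i)_l\quad(l\ne i).
\]
Apply Hoeffding's inequality conditionally on $G^{(i)}$. Outside an event of probability $O(ne^{-L^3})$, all $i$ satisfy
\begin{equation}\label{deloc}
|h_i|^2\le\Xi\Big(\frac1n+(P|G^{(i)}p|^2)_i\Big)\le\Xi\Big(\frac1n+(P|h|^2)_i+\frac{|h_i|^2}{m}\Big).
\end{equation}
By \eqref{standing}, the last term can be absorbed. Thus $|h_i|^2\le\Xi e_i$, where $e_i=1/n+(P|h|^2)_i$. We have $\sum_ie_i\le\Xi$. Iterating the inequality, and using \eqref{walks} and $n\ge m^3$, gives
\[
\max_ie_i\le\Xi\Big(\frac1n+\|h\|_2^2\max_{i,j}(P^6)_{ij}\Big)\le\Xi m^{-3}.
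\]
Define $h'$ and $e'$ in the same way from $p'$.

\emph{Concentration.} Let the superscript $[i]$ denote independent resampling of row $i$ of $E$. This leaves $G^{(i)}$ unchanged. So the first inequality in \eqref{deloc} also gives $|h_i^{[i]}|^2\le\Xi e_i$, and similarly for $h'$. Moreover,
\[
p^*(G-G^{(i)})p'=\bar h_ih_i'/G_{ii},\qquad G_{ii}\ge1.
\]
Put $\chi=p^*\widetilde Gp'$. Outside an event of probability $O(ne^{-L^3})$, all the resampled matrices satisfy $\mathcal G$, and
\[
\Gamma^2:=\sum_i|\chi-\chi^{[i]}|^2\le\Xi\sum_ie_ie_i'\le\Xi m^{-3}.
\]
In every case, $\Gamma^2\le4n\eta^{-2}$.

The moment form of the Efron--Stein inequality \cite{bblm} states that $\|\chi-\E\chi\|_{L^q}\le C\sqrt q\,\|\Gamma\|_{L^q}$ for $q\ge2$. For $q=\lceil20L\rceil$, the exceptional event has a negligible contribution, and this bound is at most $\Xi m^{-3/2}$. Markov's inequality, \eqref{standing} and a union bound prove \eqref{entry}.
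\end{IEEEproof}

Let $z_t=(\ell_t/n)(\widehat x_t-x_t)$. Its discrete Fourier coefficients are
\[
\psi_k=\frac1N\sum_tz_te^{-2\pi\jj tk/N}=\frac1Nf_k^*H\bar f_k.
\]
By Parseval's identity, it suffices to prove $\|\psi\|_2\lesssim\theta$. For $t\in S$ we have $z_t=n^{-1}\sum_{i+j=t}E_{ij}$. The frame identity, \eqref{gap} and Hoeffding's inequality therefore give, with high probability,
\begin{equation}\label{basic}
\|\psi\|_1\le\|H\|_\star/n\lesssim\sqrt m,\qquad\|\Phi\psi\|_2\lesssim\sqrt{L/n}\le\theta.
\end{equation}
Put $k_0=\lfloor c_2\theta^4m/L\rfloor$ for a small constant $c_2$, so that $1\le k_0\le s/2$. Let $A_0$ index the $k_0$ largest coefficients of $\psi$ in modulus.

\emph{The small coefficients.} Define
\[
W=\begin{bmatrix}(HH^*)^{1/2}&H\\H^*&(H^*H)^{1/2}\end{bmatrix}\succeq0.
\]
By \eqref{gap}, $\tr(G^{-1}W)=2(\|H\|_\star-\langle Y,H\rangle)\lesssim\varepsilon_KV$. For $|A|\le m$, positivity and Lemma~\ref{iso} give
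\[
\sum_{k\in A}|\psi_k|\le\frac{\tr(F_A^*WF_A)}{2N}\le\frac{\|F_A^*GF_A\|\,\tr(G^{-1}W)}{2N}\lesssim\varepsilon_K\sqrt m.
\]
Treat separately the coefficients ranked between $k_0+1$ and $m$, and those ranked beyond $m$. With \eqref{basic}, this gives
\begin{equation}\label{tail}
\|\psi_{A_0^c}\|_2^2\lesssim\frac{\varepsilon_K^2m}{k_0}+\varepsilon_K\lesssim\frac{\varepsilon_K^2L}{\theta^4}+\varepsilon_K\lesssim\theta^2.
\end{equation}

\emph{The large coefficients.} For each support of size $k_0$, fix a $1/10$-net of the unit sphere on that support. Together these nets have at most $e^{Ck_0L}$ points.

For a net point $v$, let $A_v$ consist of its designated support and the positions of the $\lfloor s/2\rfloor$ largest entries of $\Phi^*\Phi v$. Put $u=(\Phi^*\Phi v)_{A_v^c}$. By the RIP, any $s$ entries of $\Phi^*\Phi v$ have Euclidean norm at most $3/2$. Since also $\Phi\Phi^*=(N/m)I$,
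\[
\|u\|_\infty\lesssim\frac1{\theta\sqrt m},\qquad\|u\|_2\lesssim\sqrt{n/m}.
\]
For $\phi\in\{\pm1,\pm\jj\}$ and a small constant $c_3$, set
\[
Z=\phi c_3\theta\sqrt m\sum_ku_kf_kf_k^\top.
\]
The sum has operator norm at most $2\|u\|_\infty$, and its row and column norms are at most $\sqrt{2/n}\,\|u\|_2$. Thus $\|Z\|\le c_1$ and $\rho\lesssim\theta$.

By \eqref{second}, $\|Y+Z\|\le1+C\theta^2$ except with probability $Ce^{-cm\theta^4}$. If $c_2$ is small enough, this holds with high probability for all net points and phases at once. Since $|\langle Z,H\rangle|=c_3\theta\sqrt m\,N|\langle u,\psi\rangle|$, \eqref{test} gives $|\langle u,\psi\rangle|\lesssim\theta$. By \eqref{basic}, every net point therefore satisfies
\begin{equation}\label{last}
|\langle\Phi v,\Phi\psi_{A_v}\rangle|=|\langle\Phi v,\Phi\psi\rangle-\langle u,\psi\rangle|\lesssim\theta.
\end{equation}

We may assume $\psi\ne0$. Choose $v$ from the net on $A_0$, within $1/10$ of $\psi_{A_0}/\|\psi_{A_0}\|_2$. Since $A_0\subset A_v$ and $|A_v|\le s$, the RIP bounds the left side of \eqref{last} from below by
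\[
\Big(\frac12-\frac3{20}\Big)\|\psi_{A_0}\|_2-\frac32\|\psi_{A_0^c}\|_2.
\]
Together with \eqref{tail}, this proves $\|\psi\|_2\lesssim\theta$. \hfill$\blacksquare$

\end{document}
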